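# A Sharp Resolution Limit for Symmetric Nonnegative Matrix Factorization of Random Networks with Planted Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric nonnegative matrix factorization (SYM-NMF) approximates the adjacency matrix of a network by $UU^\top$ with $U\ge0$, and the columns of $U$ are read as communities. We determine which communities its global minimizers contain in a planted model. The background is a random graph with $n$ nodes, edge probability $p$ and average degree $d=np$, where $n^{1/2}\ll d\le n^{1-\gamma}$ for a fixed $\gamma>0$. On it we plant $q$ weakly overlapping cliques of size $K$, where $K\gg\max(n^{1/4},d^{1/3})$ and $np^{t+1}\ll K^2\ll np^t$ for an integer $t\ge1$. Put $R=tn^2(p+t/K)/K^3$. For $q=O(R)$ and a number $r$ of columns of order $R$, we prove that the fitted densities of the cliques sum to $\min\{q,\max(0,r-R)\}+o(R)$. Thus the first $R$ columns are spent on noise. For cliques of comparable but unequal sizes we obtain a sharp size threshold and, under two further conditions, identify almost all columns. We also determine the order of the estimation error on Erdős–Rényi graphs for every $r\ge2$ and $\log n\le d\le n/2$. The relative error vanishes at all ranks if and only if $d\gg n^{3/4}$.

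*Keywords:* symmetric nonnegative matrix factorization, community detection, resolution limit, rank selection, random graph

## 1. Introduction

Nonnegative factors of a data matrix can often be interpreted as parts of the data. For a network, the data matrix is the adjacency matrix $A$, and the parts are expected to be densely connected groups of nodes. SYM-NMF [1] looks for them by solving

$$\min_{U\in\mathbb R^{n\times r},\ U\ge0} f(U),\qquad f(U)=\tfrac12\|A-UU^\top\|_F^2. \tag{1}$$

Tian et al. [2] designed the algorithm CASNMF so that (1) could be applied to adjacency matrices, which are indefinite and have zero diagonal. They keep the diagonal in the objective, compare algorithms by the value of $f$ they reach, and interpret each column of $U$ as a dense community. They test this interpretation on six separated cliques with $r=6$. Behind this practice lies a question that convergence theory does not answer. If (1) is solved to optimality on a noisy network, which communities appear, and how large must $r$ be?

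This study answers the question asymptotically for a random network with many planted cliques. Section 2 reviews existing results and describes the model. Section 3 states and proves the results, Section 4 gives examples, and Section 5 concludes. The contributions are as follows.

1. Under conditions (A1)–(A2) of Section 2, there is an explicit size $\lambda$, depending on $r$, that acts as a resolution limit. When the clique sizes stay away from $\lambda$, a near-optimal fit retains the larger cliques and erases the smaller ones, with $o(r)$ exceptions (Theorem 3).
2. Under the same conditions, an explicit number of columns are concentrated on a bounded number of nodes each. As a result, setting $r$ equal to the true number of cliques can lose almost all of them (Theorems 3 and 4).
3. For arbitrary edge probabilities bounded by $p$, with $\log n\le np\le n/2$, we prove an error bound at every rank. It is attained on Erdős–Rényi graphs for $r\ge2$ (Theorem 5).

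## 2. Existing results and the network model

Fortunato and Barthélemy [3] showed that modularity maximization cannot resolve communities below a certain size. For NMF, van Laarhoven and Marchiori [4] gave a deterministic example showing that its quality functions are not resolution-limit-free. Paul and Chen [5] proved consistency of an orthogonal tri-factorization under block models, and remarked that guarantees for (1) itself are difficult to obtain. Mao et al. [6] proved identifiability under a mixed membership model and consistency of a geometric algorithm. Problem (1) is NP-hard already for $r=2$ [7]. None of these works locates a recovery threshold for the minimizers of (1) in noise.

The usual analysis of a low-rank fit relies on the following fact [8, Theorem 5.2]. If edges are independent with probabilities at most $p$, and $d=np\ge\log n$, then with high probability

$$\|A-\mathbb EA\|_{op}\le c\sqrt d. \tag{2}$$

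This yields an error bound of order $\sqrt{rd}$, which says nothing about cliques much smaller than $\sqrt d$. All cliques in this paper are of that kind.

**Notation.** Limits are taken as $n\to\infty$, and $a\ll b$ means $a=o(b)$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are understood in probability. The letter $c$ denotes absolute constants. We write $J$ for the all-ones matrix, $\mathbf 1_T$ for the indicator vector of $T$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_*$ for the nuclear norm. The sign $\le$ between matrices is entrywise.

**The model.** Let $B$ be the adjacency matrix of the Erdős–Rényi graph $G(n,p)$, and let $W=B-\mathbb EB$. Fix node sets $C_1,\dots,C_q$ of sizes $K_1,\dots,K_q$, where $q=0$ is allowed. The matrix $A$ is obtained from $B$ by adding all edges inside each $C_l$. We call these edges *planted*. For a fixed integer $t\ge1$ and a size $\lambda=\lambda_n$, put

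$$R=R(\lambda)=\frac{tn^2}{\lambda^3}\Big(p+\frac t\lambda\Big). \tag{3}$$

We assume the following.

**(A1)** $p\le n^{-\gamma}$ for a fixed $\gamma>0$, $\ np^{t+1}\ll\lambda^2\ll np^t$, and $R\ll n$.

**(A2)** $q=O(R)$, and $K_l/\lambda$ is bounded above and below by positive constants. Two cliques share at most one node, and each node lies in at most $D=o(\lambda)$ cliques.

The condition $R\ll n$ means $\lambda\gg\max(n^{1/4},d^{1/3})$. Hence (A1) covers the sizes well between this value and $\sqrt d$, except the critical orders $\sqrt{np^j}$. One conclusion needs a further assumption.

**(A3)** $p\lambda=O(1)$. Moreover, for a fixed $m\ge3$, any $m$ nodes pairwise joined by planted edges lie in one $C_l$.

Section 4 gives families satisfying these conditions. Define $\mu=t/\lambda$, $\hat p=p+\mu$ and $\omega=\lambda\sqrt R$. From (A1),

$$\omega^2=\mu\hat pn^2,\qquad \mu n\le\omega,\qquad n\hat p=o(R\lambda),\qquad n=o(\omega^2),\qquad R\to\infty. \tag{4}$$

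Let $S=\sum_l\mathbf 1_{C_l}\mathbf 1_{C_l}^\top$. Then $\|S\|_F=O(\omega)$ and

$$A-\hat pJ=W-\mu J+S+E_0,\qquad \|E_0\|_F=o(\omega). \tag{5}$$

Indeed, $-E_0$ is the sum of $pI$, the diagonal of $S$, and the restriction of $B$ to planted edges. Their squared norms are at most $n$, $D\sum_lK_l$ and, in expectation, $p\sum_lK_l^2$.

## 3. The resolution limit and its proof

### 3.1. How nonnegative columns fit noise

The first lemma shows that a nonnegative vector fits the noise essentially through its $t$ largest entries. The second shows that the bound is attained by many columns at once.

**Lemma 1.** *Assume (A1) and fix $\varepsilon\in(0,1)$. With high probability, every $u\ge0$ satisfies*

$$u^\top Wu\le2\langle\mathbf 1_T,u\rangle\|u\|_1+\varepsilon\|u\|\big(\|u\|_1+\lambda\|u\|\big),$$

*where $T$ indexes the $t$ largest entries of $u$.*

PROOF. Put $\delta=\gamma\varepsilon/36$. We first show that, with high probability, for every node set $I$ and every $w\in[0,\delta]^I$ with $\|w\|\le1$,

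$$\sum_{i,j\in I}W_{ij}\max(w_i,w_j)\le\varepsilon|I|. \tag{6}$$

Let $|I|=k$. Rounding $w$ down to multiples of $n^{-2}$ changes the sum by at most $k/n$. There are at most $n^{4k}$ rounded pairs $(I,w)$. For one such pair, let $Y$ be the sum over $i<j$, and put $s=18\varepsilon^{-1}\log n$. Since $\sum_{i<j}\max(w_i,w_j)^2\le k$, for large $n$ we have

$$\log\mathbb Ee^{sY}\le ps^2e^{s\delta}k\le s^2n^{-\gamma/2}k\le k.$$

Thus $\Pr(Y\ge\varepsilon k/3)\le e^kn^{-6k}$, and a union bound proves (6).

Apply (6) to the level sets $\{i:w_i>x\}$ and integrate over $x>0$. Because $w_iw_j=\min(w_i,w_j)\max(w_i,w_j)$, this gives $w^\top Ww\le\varepsilon\|w\|_1$.

Now let $\|u\|=1$, and write $u=v+w$, where $v$ keeps the entries larger than $\delta$. As $W\le B$,

$$u^\top Wu\le\varepsilon\|u\|_1+2\sum_ju_j(Bv)_j.$$

If $j$ has at most $t$ neighbors in the support of $v$, then $(Bv)_j\le\langle\mathbf 1_T,u\rangle$. Let $I'$ be the set of the other nodes. By the Chernoff bound, with high probability every $t+1$ nodes have $O(np^{t+1}+\log n)=o(\lambda^2)$ common neighbors. The support of $v$ has at most $\delta^{-2}$ nodes, so $|I'|=o(\lambda^2)$ uniformly in $u$. The nodes of $I'$ contribute at most $\|v\|_1\sqrt{|I'|}=o(\lambda)$ to the sum. ∎

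**Lemma 2.** *Let $p\le1/2$ and $np^t\to\infty$, where $t$ may depend on $n$. Let $T_1,\dots,T_s$, with $s\le n$, be fixed $t$-sets whose union $V_0$ has at most $n/2$ nodes. Suppose that two of them share at most one node and that each node lies in at most $t$ of them. Put $e_k=\mathbf 1_{T_k}/\sqrt t$ and $N=\sum_ke_ke_k^\top$. If $x,y>0$ and $\zeta=yn/(p^tsx)\le1$, there is a nonnegative $n\times s$ matrix $G$ with*

$$\|GG^\top-yJ-xN\|_F=O(x\sqrt{s\zeta}), \tag{7}$$

$$\langle W,GG^\top-yJ\rangle=(2+o(1))(1-p)(n-|V_0|)\sqrt{txys}+O(sx). \tag{8}$$

*The $O$ terms are uniform in all parameters. Also $\|N\|_F^2\le2s$.*

The proof is in Appendix A. Column $k$ of $G$ has large entries on $T_k$ and small entries on the common neighbors of $T_k$. The small entries of all columns together reproduce the constant matrix $yJ$.

### 3.2. The resolution limit

Call $C_l$ *large* if $K_l>\lambda$. Let $\chi_l=1$ for large cliques and $\chi_l=0$ otherwise, and put $q_+=\sum_l\chi_l$ and $S_+=\sum_l\chi_l\mathbf 1_{C_l}\mathbf 1_{C_l}^\top$.

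Given $U$ with columns $u_k$, let $T_k$ index the $t$ largest entries of $u_k$. Let $v_k$ agree with $u_k$ on $T_k$ and vanish elsewhere, and put $V=(v_1,\dots,v_r)$. The *fitted density* of $C_l$ is

$$\theta_l=K_l^{-2}\,\mathbf 1_{C_l}^\top UU^\top\mathbf 1_{C_l}.$$

**Theorem 3.** *Assume (A1) and (A2). Suppose that $|K_l-\lambda|\ge\eta\lambda$ for all $l$ and a fixed $\eta>0$, and that*

$$r=q_++R(\lambda)+o(R). \tag{9}$$

*Let $U\ge0$ satisfy $f(U)\le\min f+o(\omega^2)$. Then the following hold.*

*(a) $2\min f=\|A-\hat pJ\|_F^2-3\omega^2-\sum_l\chi_lK_l^2+o(\omega^2)$.*

*(b) $\|UU^\top-\hat pJ-S_+-VV^\top\|_F=o(\omega)$ and $\sum_l|\theta_l-\chi_l|=o(R)$.*

*(c) There are $R+o(R)$ columns with $\|u_k-\sqrt{\lambda/t}\,\mathbf 1_{T_k}\|^2=o(\lambda)$.*

*(d) If (A3) also holds, all but $o(R)$ of the large cliques have a column with $\|u_k-\mathbf 1_{C_l}\|^2=o(\lambda)$.*

For a given $r$, equation (9) determines the resolution limit $\lambda$.

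PROOF. Put $X=UU^\top$ and $Z=X-\hat pJ$. By (5), minimizing $f$ amounts to maximizing

$$g(U)=\|A-\hat pJ\|_F^2-2f(U)=2\langle W-\mu J+S+E_0,Z\rangle-\|Z\|_F^2.$$

Write $g^*=3\omega^2+\sum_l\chi_lK_l^2$. We attain $g^*$, prove a matching upper bound, and read the structure of $U$ from the slack in that bound.

*Step 1: a factor attaining $g^*$.* Apply Lemma 2 to $s=r-q_+$ disjoint sets, with $x=\lambda$ and $y=\hat p$. Here $\zeta\sim\lambda^2/(tnp^t)\to0$ and $|V_0|=o(n)$. So $Z_G=GG^\top-\hat pJ$ satisfies

$$\|Z_G-\lambda N\|_F=o(\omega),\qquad\|Z_G\|_F^2\sim\omega^2,\qquad\langle W,Z_G\rangle\sim2\omega^2.$$

Append the indicators of the large cliques to $G$. For this factor, $Z=Z_G+S_+$. The terms $\mu\langle J,Z_G\rangle$ and $\mu\langle J,S_+\rangle$ are $o(\omega^2)$ by (4), and so is $\langle W,S_+\rangle$ by Chebyshev's inequality. Moreover,

$$\langle S-S_+,N\rangle\ge0,\qquad 2\langle S,S_+\rangle-\|S_+\|_F^2\ge\sum_l\chi_lK_l^2.$$

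Expanding $g$ gives $\max g\ge g^*-o(\omega^2)$.

*Step 2: the span of the cliques.* Let $H$ have columns $h_l=\mathbf 1_{C_l}/\sqrt{K_l}$. By (A2),

$$\|H^\top H-I\|_F^2=O(qD/\lambda)=o(R),\qquad\max_i(HH^\top)_{ii}=o(1).$$

Take a polar decomposition $H=\Phi(H^\top H)^{1/2}$, where $\Phi$ has orthonormal columns $\phi_l$. For $\sigma\ge0$, both $|\sigma-1|$ and $(\sigma-1)^2$ are at most $|\sigma^2-1|$. Hölder's inequality for Schatten norms therefore gives, for every diagonal $\Theta$,

$$\|H\Theta H^\top-\Phi\Theta\Phi^\top\|_F\le3\|\Theta\|_{op}\|H^\top H-I\|_F.$$

Put $\Gamma=\operatorname{diag}(K_l)$ and $\chi=\operatorname{diag}(\chi_l)$. Then $S$ and $S_+$ are within $o(\omega)$ of $\Phi\Gamma\Phi^\top$ and $\Phi\Gamma\chi\Phi^\top$, respectively, in Frobenius norm.

Let $\Pi$ be the spectral projector of $HH^\top$ for eigenvalues at least $1/2$, and let $\Pi^\perp=I-\Pi$. The matrix $\Phi\Phi^\top-\Pi$ is a projector of rank $o(R)$. Also $\|\Pi x\|^2\le2\|H^\top x\|^2$ for all $x$, so $\|\Pi v_k\|=o(\|v_k\|)$ uniformly in $k$. Finally,

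$$\|S+\lambda\Pi^\perp-M\|_F=o(\omega),\qquad\text{where } M=\lambda I+\Phi(\Gamma-\lambda I)\Phi^\top. \tag{10}$$

*Step 3: the upper bound.* Let $U$ be as in the statement. By Step 1, $g(U)\ge0$ with high probability. Since $\langle W,J\rangle=O(n)$,

$$\langle W-\mu J,Z\rangle=\langle W-\mu J,X\rangle+\omega^2+o(\omega^2). \tag{11}$$

The matrix $Z$ has rank at most $r+1$, and $U\ge0$. Hence

$$\sum_k\|u_k\|^2\le n\hat p+\sqrt{r+1}\,\|Z\|_F,\qquad\sum_k\|u_k\|_1^2=\langle J,X\rangle\le\hat pn^2+n\|Z\|_F.$$

Lemma 1 bounds $u_k^\top Wu_k$ by a constant times $\lambda\|u_k\|^2+\|u_k\|_1^2/\lambda$. With (4), we get $0\le g(U)\le O(\omega^2+\omega\|Z\|_F)-\|Z\|_F^2$. Consequently,

$$\|Z\|_F=O(\omega),\qquad\sum_k\|u_k\|^2=O(R\lambda),\qquad\sum_k\|u_k\|_1^2=O(R\lambda^3). \tag{12}$$

Put $e_k=\mathbf 1_{T_k}/\sqrt t$, $a_k=\langle e_k,u_k\rangle$ and $w_k=u_k-v_k$. We use three identities:

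$$\begin{aligned}
2\sqrt t\,a_k\|u_k\|_1-\mu\|u_k\|_1^2&=\lambda a_k^2-(\sqrt\lambda a_k-\sqrt\mu\|u_k\|_1)^2,\\
a_k^2&=\|v_k\|^2-\|v_k-a_ke_k\|^2,\\
\|v_k\|^2&=\|\Pi^\perp u_k\|^2-\|w_k-\Pi u_k\|^2+2\langle\Pi v_k,u_k\rangle.
\end{aligned}$$

Sum Lemma 1 over the columns, letting $\varepsilon\to0$ slowly, and use (12). This gives

$$\langle W-\mu J,X\rangle\le\lambda\langle\Pi^\perp,X\rangle-\Psi+o(\omega^2),$$

where

$$\Psi=\sum_k\Big[(\sqrt\lambda a_k-\sqrt\mu\|u_k\|_1)^2+\lambda\|v_k-a_ke_k\|^2+\lambda\|w_k-\Pi u_k\|^2\Big].$$

Replacing $X$ by $Z$ in $\lambda\langle\Pi^\perp,X\rangle$ costs at most $\lambda n\hat p=o(\omega^2)$. By (10) and (11),

$$g(U)\le2\omega^2+2\langle M,Z\rangle-\|Z\|_F^2-2\Psi+o(\omega^2).$$

Let $Q$ be an orthogonal projector of rank $r+1$ with $ZQ=Z$. Then

$$2\langle M,Z\rangle-\|Z\|_F^2=\|MQ\|_F^2-\|Z-MQ\|_F^2,$$

and $\|MQ\|_F^2=(r+1)\lambda^2+\sum_l(K_l^2-\lambda^2)\|Q\phi_l\|^2$. Using (9), we obtain

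$$g(U)\le g^*-2\Psi-\|Z-MQ\|_F^2-\sum_l|K_l^2-\lambda^2|\,\|Q\phi_l-\chi_l\phi_l\|^2+o(\omega^2).$$

Together with Step 1, this proves (a) and

$$\Psi=o(\omega^2),\qquad\|Z-MQ\|_F=o(\omega). \tag{13}$$

The gap $\eta$, used here for the first time, also gives $\|Q\Phi-\Phi\chi\|_F^2=o(R)$.

*Step 4: the fitted matrix.* Put $Q'=Q-\Phi\chi\Phi^\top$. Step 3 gives

$$\|Q'\|_{op}\le1,\quad\|Q'\Phi\|_F^2=o(R),\quad\|Q'\|_F^2\sim R,\quad\|Z-S_+-\lambda Q'\|_F=o(\omega). \tag{14}$$

Since $\Pi^\perp u_k-v_k=w_k-\Pi u_k$, (13) gives $\|V-\Pi^\perp U\|_F^2=o(R\lambda)$. Thus, with an error $o(R\lambda)$ at each step,

$$\langle Q',VV^\top\rangle\approx\langle\Pi^\perp Q'\Pi^\perp,X\rangle\approx\langle Q',Z\rangle\approx R\lambda. \tag{15}$$

The matrix $VV^\top$ has at most $t^2r$ nonzero entries, and $0\le VV^\top\le X$. Every entry of $\hat pJ+S_+$ is at most $D+1=o(\lambda)$. Restricting the last estimate in (14) to the support of $VV^\top$ therefore gives $\|VV^\top\|_F\le\omega+o(\omega)$. With (15), this implies $\|VV^\top-\lambda Q'\|_F=o(\omega)$. Hence

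$$X=\hat pJ+S_++VV^\top+E,\qquad\|E\|_F=o(\omega). \tag{16}$$

Insert (16) in $K_l\theta_l=h_l^\top Xh_l$. We have $|h_l^\top S_+h_l-\chi_lK_l|\le D$. Summed over $l$, the other three terms contribute at most $\hat p\sum_lK_l$, $\|H^\top V\|_F^2$ and $\|E\|_F\|H^\top H\|_F$ in absolute value. Each is $o(R\lambda)$, which proves (b).

*Step 5: the localized columns.* The matrix $F=\sum_kw_kv_k^\top$ satisfies $0\le F\le X-VV^\top$. By (16),

$$\|F\|_F^2\le\hat p\langle F,J\rangle+\langle F,S_+\rangle+\|F\|_F\|E\|_F.$$

By (12), $\langle F,J\rangle=O(\omega^2)$. Each column of $S_+$ has squared norm $O(D^2+D\lambda)=o(\lambda^2)$, so $\langle F,S_+\rangle=o(\omega^2)$. As $\hat p\to0$, we get $\|F\|_F=o(\omega)$. Nonnegativity then gives

$$\sum_k\|v_k\|^2\|w_k\|^2\le\|F\|_F^2=o(\omega^2).$$

Let $I_1=\{k:\|v_k\|\ge\|w_k\|\}$, and let $I_2$ be its complement. By Cauchy–Schwarz,

$$\sum_{k\in I_1}\|w_k\|^2+\sum_{k\in I_2}\|v_k\|^2=o(R\lambda). \tag{17}$$

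Put $Y=\sum_{k\in I_2}w_kw_k^\top$. By (13) and (17), $\|Y-\Pi X\Pi\|_*=o(R\lambda)$. By (14), the matrix $\Pi Z\Pi-\Phi\Gamma\chi\Phi^\top$ has Frobenius norm $o(\omega)$, and its rank is at most $q$. Also $\|\hat pJ\|_*=n\hat p$. Therefore

$$\|Y-\Phi\Gamma\chi\Phi^\top\|_*=o(R\lambda). \tag{18}$$

The matrix $\Phi\Gamma\chi\Phi^\top$ has $q_+$ eigenvalues above $\lambda$. So $|I_2|\ge\operatorname{rank}Y\ge q_+-o(R)$, and $|I_1|\le R+o(R)$.

On the other hand, (15) and (17) give $\sum_{I_1}\|v_k\|^2\ge R\lambda-o(R\lambda)$, while $\sum_k\|v_k\|^4\le\|VV^\top\|_F^2$. Thus

$$0\le\sum_{k\in I_1}(\|v_k\|^2-\lambda)^2\le(|I_1|-R)\lambda^2+o(\omega^2).$$

It follows that $|I_1|=R+o(R)$ and that this sum is $o(\omega^2)$. With (13) and (17), we get $\sum_{I_1}\|u_k-\sqrt\lambda e_k\|^2=o(R\lambda)$, which proves (c).

*Step 6: the clique columns.* Assume (A3). By (13) and (17), $\mu\sum_{I_2}\|u_k\|_1^2=o(\omega^2)$. Since $\hat p=O(\mu)$, we have $\hat p\langle J,Y\rangle=o(\omega^2)$.

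Let $Y'$ be the restriction of $Y$ to the pairs that are not planted edges, including the diagonal. On these pairs $S_+$ has Frobenius norm $o(\omega)$. Since $0\le Y\le X-VV^\top$, the argument used for $F$ gives $\|Y'\|_F=o(\omega)$.

For $k\in I_2$, let $\nu_k(i)=w_k(i)^2/\|w_k\|^2$. Let $\varepsilon_k$ be the probability that two independent samples from $\nu_k$ do not form a planted edge. Then

$$\sum_{k\in I_2}\varepsilon_k\|w_k\|^4\le\|Y'\|_F^2=o(\omega^2),$$

and Cauchy–Schwarz gives $\sum_{I_2}\varepsilon_k\|w_k\|^2=o(R\lambda)$.

With probability at least $1-m^2\varepsilon_k$, $m$ samples are pairwise joined by planted edges. By (A3), they then lie in the unique clique containing the first two. As $m\ge3$, some clique $C_{l(k)}$ has $\nu_k(C_{l(k)})\ge1-m^2\varepsilon_k$.

Write $w_k=\alpha_kh_{l(k)}+x_k+y_k$, where $y_k$ is the part outside $C_{l(k)}$ and $x_k$ is supported on $C_{l(k)}$ with zero sum. We have shown that $\sum\|y_k\|^2=o(R\lambda)$. By (A2), $\|H^\top x_k\|^2=O(D/\lambda)\|x_k\|^2$, so $\|\Pi x_k\|=o(\|x_k\|)$. The identity

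$$\|x_k\|^2=\langle\Pi x_k,u_k\rangle+\langle x_k,w_k-\Pi u_k\rangle$$

and (12)–(13) now give $\sum\|x_k\|^2=o(R\lambda)$.

Let $\beta_l=\sum_{k:l(k)=l}\alpha_k^2$. Then $\beta_l\le K_l\theta_l$, while (18) gives $\sum_l\beta_l=\sum_l\chi_lK_l+o(R\lambda)$. By (b),

$$\sum_l|\beta_l-\chi_lK_l|=o(R\lambda).$$

Thus all but $o(R)$ large cliques receive a column. Since $|I_2|=q_++o(R)$, all but $o(R)$ of them receive exactly one, and it has $\alpha_k^2=K_l+o(\lambda)$. With (17) and the bounds on $x_k$ and $y_k$, this proves (d). ∎

For equal sizes, the whole transition can be described.

**Theorem 4.** *Let all cliques have size $K$, and assume (A1) and (A2) with $\lambda=K$. Put $R=R(K)$, and let $r/R$ be bounded above and below by positive constants. Every $U\ge0$ with $f(U)\le\min f+o(RK^2)$ satisfies*

$$\sum_l\theta_l=\min\{q,\max(0,r-R)\}+o(R).$$

PROOF. Passing to subsequences, assume that $r/R$ and $q/R$ converge. The derivative of $\log R(\lambda)$ with respect to $\log\lambda$ lies in $[-4,-3]$, and (A1)–(A2) are unaffected by a bounded rescaling of $\lambda$. If $\lim r/R<1$, apply Theorem 3(b) with $R(\lambda)=r$; no clique is large. If $\lim(r-q)/R>1$, apply it with $R(\lambda)=r-q$; all cliques are large.

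Otherwise take $\lambda=K$, and declare any $q_+$ cliques large, with $q_+$ chosen so that (9) holds. The previous proof remains valid through (13), with $M=\lambda I$. Hence

$$\operatorname{tr}X=r\lambda+o(R\lambda),\qquad |\mu\langle J,Z\rangle|\le tn+o(\omega^2)=o(\omega^2).$$

From $\Psi=o(\omega^2)$ we get, with errors $o(\omega^2)$,

$$\lambda\langle\Pi^\perp,X\rangle\approx\lambda\sum_ka_k^2\approx\mu\langle J,X\rangle\approx\omega^2.$$

So $\langle\Pi,X\rangle=(r-R)\lambda+o(R\lambda)$. Step 2 gives $\|HH^\top-\Pi\|_F=o(\sqrt R)$, and the inner products of $\hat pJ$ with $HH^\top$ and $\Pi$ are $o(R\lambda)$. Therefore

$$K\sum_l\theta_l=\langle HH^\top,X\rangle=(r-R)K+o(RK).\qquad∎$$

### 3.3. Arbitrary rank and density

Extra columns improve the resolution but also fit more noise. We now measure this cost without assuming (A1)–(A3).

Let $P$ be symmetric with entries in $[0,p]$, where $\log n\le d=np\le n/2$. Let $A$ have zero diagonal and independent edges with probabilities $P_{ij}$, and now let $W=A-\mathbb EA$. Put

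$$\rho=\min(r,n),\qquad\kappa=\max\{(n^2p/\rho)^{2/3},\,n/\sqrt\rho\}.$$

If $\kappa\ge d$, let $t=1$ and $\Lambda=\sqrt d$. Otherwise let $t$ be the largest integer with $np^t\ge\kappa$, and let

$$\Lambda=\max\{(tn^2p/\rho)^{1/3},\,(t^2n^2/\rho)^{1/4}\}. \tag{19}$$

In both cases put $\omega_r=\Lambda\sqrt\rho$. The errors below include the diagonal entries, as (1) does.

**Theorem 5.** *(a) With high probability, for all nonnegative $n\times r$ matrices $U,U_0$ with $U_0U_0^\top\le pJ$ and $f(U)\le f(U_0)$,*

$$\|UU^\top-P\|_F\le\|U_0U_0^\top-P\|_F+c\,\omega_r.$$

*(b) If $P=pJ$, $r\ge2$ and $U$ is a global minimizer, then $\|UU^\top-P\|_F/\omega_r$ and its reciprocal are bounded in probability.*

*(c) If $d\gg n^{3/4}$ and $P$ has a nonnegative symmetric factor with $r_0$ columns, global minimizers satisfy $\|UU^\top-P\|_F=o(d)$ for all $r\ge r_0$. If $d=O(n^{3/4})$, this fails for $P=pJ$ and $r=n$.*

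PROOF. Put $X=UU^\top$, $X_0=U_0U_0^\top$ and $\Delta=X-X_0$. We claim that with high probability, for all $L\ge1$,

$$|\langle A-P,\Delta\rangle|\le c\sqrt L\,\omega_r\|\Delta\|_F+c\,\omega_r^2/\sqrt L. \tag{20}$$

The rank of $\Delta$ is at most $2\rho$, so the diagonal of $P$ contributes at most $p\sqrt{2\rho}\|\Delta\|_F$. If $L\Lambda^2\ge d$, the claim follows from (2).

Otherwise (19) applies. Take $k=\lceil L\Lambda^2/t\rceil$. Then $\kappa/t\le k\le n$, so $\log(en/k)\le ct\log(1/p)$. Sum inequality (B.1) of Appendix B over the columns of $U$ and $U_0$:

$$\begin{aligned}
|\langle W,\Delta\rangle|&\le c\sqrt{tk}\,\langle I+J/k,\,X+X_0\rangle\\
&\le c\sqrt{tk}\,\big[4n^2p/k+(\sqrt{2\rho}+n/k)\|\Delta\|_F\big].
\end{aligned}$$

By (19), $tk\le2L\Lambda^2$, $n/k\le\sqrt\rho$ and $n^2p/k\le\rho\Lambda/L$. This proves (20).

For (a), let $b$ and $b_0$ be the errors of $X$ and $X_0$. Taking $L=1$ gives $b^2\le b_0^2+c\,\omega_r(b+b_0)+c\,\omega_r^2$, and (a) follows.

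The upper bound in (b) follows from (a). For the lower bound, put $j=\lfloor n/(2t)\rfloor$, which exceeds $t^2$ for large $n$. In $\{0,\dots,t-1\}\times\mathbb Z_j$, consider the sets

$$\{(i,\alpha+\beta i):0\le i<t\},\qquad \alpha\in\mathbb Z_j,\quad 0\le\beta<t.$$

They satisfy the conditions of Lemma 2, and there are at least $n/3$ of them. Use $s=\lceil\rho/4\rceil$ of them, with

$$x=\varepsilon\Lambda,\qquad y=\varepsilon s\Lambda^3/(tn^2),\qquad 0<\varepsilon\le1.$$

Then $\zeta=\Lambda^2/(tnp^t)\le1$. In both cases of its definition, $\Lambda$ is at most the right side of (19). Hence either $y\le p$ or $yn\le\varepsilon\omega_r$.

The matrix $X_1=GG^\top+\max(p-y,0)J$ has a nonnegative factor with $s+1\le r$ columns. By Lemma 2,

$$\|A-pJ\|_F^2-\|A-X_1\|_F^2\ge\big(\varepsilon/4-O(\varepsilon^2)-o(1)\big)\omega_r^2.$$

Given any probability below one, we can fix $\varepsilon$ so that this exceeds $\varepsilon\omega_r^2/8$ with that probability for large $n$. A global minimizer then satisfies $2\langle A-pJ,X-pJ\rangle\ge\varepsilon\omega_r^2/8$. Inequality (20), with $X_0=pJ$ and a large fixed $L$, proves (b).

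For (c), pad the factors with zero columns and use (a) with $\rho=n$. If $d\gg n^{3/4}$, then $\omega_n^2=\max\{n(td)^{2/3},tn^{3/2}\}$ with $t\le\log n/\log(n/d)$, and this is $o(d^2)$. If $d=O(n^{3/4})$, then $\omega_n^2\ge\min(nd,n^{3/2})$ has order at least $d^2$, and (b) applies. ∎

Part (a) applies to any descent method started at $U_0$. Nonnegativity is known to act as a regularizer in linear regression [9]. In (c), the zero diagonal matters as well. If the diagonal is dropped from the objective, as in [10], one column per edge reproduces every off-diagonal entry of $A$.

## 4. Examples

We first check that the assumptions can be met whenever (A1) holds. Let $K$ be the largest clique size.

**Family 1.** Choose a prime $b\in[n/(2K),n/K]$. In $\{1,\dots,K\}\times\mathbb F_b$, take $q$ lines $\{(i,\alpha+\beta i)\}$ with $\lceil q/b\rceil=o(\lambda)$ different slopes, and shorten them to the desired sizes. This family satisfies (A2).

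**Family 2.** If $p\lambda=O(1)$, then $\lambda^3\ll n$. Choose a prime $b\in[K,2K]$ and take $\lfloor n/b^3\rfloor$ disjoint copies of $\mathbb F_b^3$. Use shortened lines with directions $(1,\beta,\beta^2)$ for $O(1+qb/n)=o(\lambda)$ values of $\beta$. Any three such directions are linearly independent, so no three lines form a triangle. This family satisfies (A2) and (A3) with $m=3$.

Table 1 lists two admissible settings. Its entries follow from (3) and are not simulation results.

*Table 1: Asymptotic number of columns spent on noise*

| $p$ | $K$ | $\sqrt d$ | $t$ | $R(K)$ |
|---|---|---|---|---|
| $n^{-1/3}$ | $n^{3/10}$ | $n^{1/3}$ | 1 | $n^{4/5}$ |
| $n^{-1/6}$ | $n^{3/10}$ | $n^{5/12}$ | 2 | $2n^{14/15}$ |

In the first setting, plant $q\sim n^{4/5}/2$ cliques from Family 2. With $r=q$, a global minimizer erases almost every clique, and almost every column has nearly all its squared norm on one node. With $r=4q$, almost every clique appears as a column, although the cliques are polynomially smaller than $\sqrt d$. In the second setting, the columns spent on noise are concentrated on pairs of nodes.

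## 5. Conclusions

In a random network with many planted cliques, the minimizers of SYM-NMF have a sharp resolution limit, given by (3) and (9). The cliques compete for columns with localized vectors that fit the background noise. The limit belongs to the objective (1), so solving (1) more accurately does not remove it. Within the range (A1), it is lowered by using more columns than there are communities.

Theorems 3 and 4 require $d\gg\sqrt n$. They also allow $o(R)$ exceptional cliques, so they do not decide the fate of a single planted clique. Sharp thresholds for sparser networks and for few cliques remain open, as does the behavior of the stationary points reached from random initial values.

## Appendix A.

Here we prove Lemma 2. Each $T_k$ meets at most $t(t-1)$ other sets, so $\|N\|_F^2\le2s$.

Put $\pi=p^t$. For $j\notin V_0$, let $z_k(j)=1/\pi$ if $j$ is adjacent in $B$ to every node of $T_k$, and let $z_k(j)=0$ otherwise. For $j\in V_0$, let $z_k(j)=1$. The columns of $G$ are

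$$\sqrt x\,e_k+\sqrt{y/s}\,z_k.$$

Let $\xi_k=z_k-\mathbf 1$ and $\bar\xi=s^{-1}\sum_k\xi_k$. For $j\notin V_0$, the vectors $(\xi_k(j))_k$ are independent and centered, with covariance $\Sigma_{kl}=p^{-|T_k\cap T_l|}-1$. The row sums of $\Sigma$ are at most $1/\pi+t(t-1)/p\le c/\pi$.

Since $\xi_k(j)^2\le z_k(j)/\pi+1$, we also have $\mathbb E\,\xi_k(j)^2\xi_l(j)^2\le(\Sigma_{kl}+4)/\pi^2$. Using $s\le n$ and $1/\pi\le n$, we obtain

$$\mathbb E\Big\|\sum_ke_kz_k^\top\Big\|_F^2\le\frac{csn}\pi,\qquad\mathbb E\,\bar\xi(j)^2\le\frac c{s\pi},$$

$$\mathbb E\Big\|\sum_k\xi_k\xi_k^\top\Big\|_F^2\le n^2\|\Sigma\|_F^2+\frac n{\pi^2}\sum_{k,l}(\Sigma_{kl}+4)\le\frac{csn^2}{\pi^2}.$$

Now

$$GG^\top-yJ-xN=\sqrt{\frac{xy}s}\sum_k(e_kz_k^\top+z_ke_k^\top)+y(\bar\xi\mathbf 1^\top+\mathbf 1\bar\xi^\top)+\frac ys\sum_k\xi_k\xi_k^\top.$$

Its expected squared norm is at most $csx^2(\zeta+\zeta^2)$, which proves (7).

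The matrix $G$ depends only on the edges between $V_0$ and its complement. Conditioning on these edges shows that all other entries of $W$ contribute $O(\|GG^\top-yJ\|_F)=O(x\sqrt s)$ to (8). The entries between $V_0$ and its complement contribute exactly

$$2(1-p)\sqrt{txys}\sum_{j\notin V_0}(1+\bar\xi(j))+2y\sum_{j\notin V_0}\bar\xi(j)\sum_{i\in V_0}W_{ij}.$$

The first sum has mean $n-|V_0|$ and variance at most $cn/(s\pi)=o(n^2)$. By Cauchy–Schwarz and $|V_0|\le ts$, the expected absolute value of the second term is at most

$$cyn\sqrt{tp/\pi}=csx\zeta\sqrt{tp\pi}\le csx.$$

This proves (8). ∎

## Appendix B.

In the setting of Section 3.3, with high probability, for all $1\le k\le n$ and $u\in\mathbb R^n$,

$$|u^\top Wu|\le c\sqrt{\frac{k\log(en/k)}{\log(1/p)}}\Big(\|u\|^2+\frac{\|u\|_1^2}k\Big). \tag{B.1}$$

The argument is standard in sparse estimation; see [11].

A centered Bernoulli variable with parameter $a\in(0,1)$ is subgaussian with variance proxy $(1-2a)/(2\log((1-a)/a))$, read as $1/4$ at $a=1/2$ [12]. Hence, for a fixed unit vector $x$, the variable $x^\top Wx$ has variance proxy at most $c/\log(1/p)$.

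Take a $1/4$-net of at most $9^j$ unit vectors on each support of size $j$. A union bound over these nets and over $j$ shows that every $j\times j$ principal submatrix of $W$ has operator norm at most $c\sqrt{j\log(en/j)/\log(1/p)}$. The failure probability is at most $\sum_j(en/j)^{-j}=o(1)$.

Split $u$ into blocks $u^{(1)},u^{(2)},\dots$ of $k$ entries, in decreasing order of magnitude. Then $\sum_i\|u^{(i)}\|\le\|u\|+\|u\|_1/\sqrt k$. Applying the submatrix bound with $j=\min(2k,n)$ to every pair of blocks gives (B.1). ∎
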